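# A (2 + O(1/k²))-Competitive Algorithm With k Registers For Online Convex Optimization With Switching Costs on the Line

Claude

*Autonomous unpublished manuscript*

**Abstract**

In online convex optimization with switching costs on the real line, convex functions arrive one at a time. An algorithm pays for the distance it moves and for the value of each function at its new location. The optimal competitive ratio is 2, but the algorithms known to attain it store an entire function. A memoryless algorithm attains 3. We ask how quickly the ratio falls from 3 to 2 as memory is added.

We consider deterministic algorithms that keep $k$ real registers and update them continuously. We give such an algorithm with ratio $2+O(1/k^2)$, and show that every such algorithm has ratio $2+\Omega(1/k^2)$. For differentiable functions with unique minimizers, we also give a simpler $(2+1/k)$-competitive algorithm, and show that the optimal ratio with one register is exactly 3. Finally, with no continuity assumption, we show that a deterministic $(2+\delta)$-competitive algorithm needs $\Omega(1/\sqrt\delta)$ bits of memory.

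**Keywords and phrases** Online algorithms, switching costs, space complexity

## 1 Introduction

We study *Online Convex Optimization with Switching Costs* (OCO) on the real line. An algorithm starts at $x_0=0$. At time $t$ it sees a convex function $f_t\ge0$, chooses a location $x_t$, and pays the *move cost* $|x_t-x_{t-1}|$ and the *hit cost* $f_t(x_t)$. It is $c$-competitive if its total cost is at most $c\cdot\mathrm{OPT}$ plus a constant, where $\mathrm{OPT}$ is the optimal offline cost. Our question is how much an algorithm must remember in order to be nearly optimal.

### 1.1 Motivation and Related Results

Lin et al. [8] used OCO to model the choice of how many servers to keep running in a data center, and gave a 3-competitive algorithm. Bansal et al. [3] gave a 2-competitive algorithm, which maintains a probability distribution on the line and stands at its mean. Antoniadis and Schewior [2], and independently Albers and Quedenfeld [1], showed that 2 is optimal. Sellke [13] obtained the ratio $d+1$ in $d$ dimensions by following a Steiner point of the work function. The state of either 2-competitive algorithm is a function, whose description can grow with every request.

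Since this is a drawback for a controller that runs indefinitely, Bansal et al. also gave a 3-competitive algorithm that remembers only its location. They proved that 3 is optimal among deterministic memoryless algorithms that are invariant under scaling and reflection. Some restriction is needed here since, as they point out, the digits of one real number can hold the whole history. These two algorithms remain the reference points for the problem (see [15] for a recent account). We know of no earlier ratio below 3 with bounded memory, and no earlier lower bound above 2 for algorithms that remember more than their location.

Memory as a resource for online algorithms was studied by Raghavan and Snir [11]. Cosson and Massoulié [4] discretize fractional algorithms for metrical task systems using finitely many agents. Their construction consults the full fractional algorithm, so it saves random bits rather than space. In "online optimization with memory" [14] it is the cost that depends on earlier locations, which is a different issue.

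### 1.2 Our Results

We exclude the encoding of the history in digits by requiring continuity, as is customary in nonlinear approximation [6]. Let $\mathcal F$ be the set of differentiable convex functions $f:\mathbb R\to[0,\infty)$ with a unique minimizer, with the topology of uniform convergence on compact sets.

► **Definition 1.1.** A *$k$-register algorithm* consists of a set of states $S\subseteq\mathbb R^k$, an initial state, and a continuous update map $U:S\times\mathcal F\to S$. Its location is the first coordinate of its state. Let $c_k$ be the infimum of the competitive ratios of $k$-register algorithms.

Such algorithms are deterministic, but need not have any invariance or be efficient. Our main result determines $c_k-2$ up to a constant factor.

► **Theorem 1.2.** *We have $c_1=3$, and for every $k\ge1$,*
$$2+\frac1{28080\,(k+1)^2}\;\le\;c_k\;\le\;2+\min\Big\{\frac1k,\ \frac{1280}{k^2}\Big\}.$$

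So $\Theta(1/\sqrt\delta)$ registers are necessary and sufficient for the ratio $2+\delta$, and no finite number suffices for the ratio 2. We have not optimized the constants. In Section 3.1 we show that the answer is still $2+\Theta(1/k^2)$ if all convex functions $\mathbb R\to[0,\infty)$ are allowed.

**$(2+O(1/k^2))$-Competitive Algorithm.** Our algorithm $\mathcal C$ updates a distribution in the manner of [3] and then compresses it. To compress, it cuts the mass into cells and contracts each cell toward its center of mass. The cells travel along with the mass, and a cell at distance $u$ from the nearer end of the mass interval $[0,1]$ has size about $\sqrt u/k$. Cell sizes of this shape appear in the t-digest [7], and merging cells as they age is familiar from exponential histograms [5].

The difficulty is that the algorithm compresses after every request, however small, so it cannot afford a fixed error per compression. We add to the potential function of [3] a credit that pays for compressions in advance. Section 2 reduces competitiveness to two inequalities about this credit, and Section 3 verifies them.

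**$(2+1/k)$-Competitive Algorithm.** In Section 4 we use $k$ equal cells that never move. This shows that one register beyond the location already lowers the ratio from 3 to at most $5/2$.

**Lower Bounds.** In Section 5 we first prove $c_1\ge3$, replacing the invariance assumptions of [3] by continuity. The general bound rests on a stability lemma. On a suitable family of inputs, *every* deterministic $(2+\delta)$-competitive algorithm stays within average distance $O(\delta)$ of one reference trajectory. The Borsuk–Ulam theorem then gives two histories that lead to the same state but have different reference trajectories. The same lemma gives a lower bound of $\Omega(1/\sqrt\delta)$ bits without continuity. Our upper bounds concern registers only.

## 2 Reduction From Competitiveness to Two Inequalities

In this section we describe a template for algorithms and give a sufficient condition for its competitiveness. Subtracting $\min f_t$ from $f_t$ lowers the online and offline costs equally, so we assume that $\min f_t=0$.

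A *profile* is a nondecreasing function $q:(0,1)\to\mathbb R$ with finitely many values. It is the quantile function of a distribution with finitely many atoms, whose distribution function we denote by $F$. The algorithm stores a profile, initially $q\equiv0$, and its location is the mean $x=\int_0^1q$.

**Pushing.** A *right push* with mass $\varepsilon$ and target $b$ moves the lowest $\varepsilon$ units of mass to the point $b$. We use it only when this mass lies to the left of $b$. The new distribution function is then
$$\widehat F(y)=\begin{cases}(F(y)-\varepsilon)^+&y<b,\\ F(y)&y\ge b.\end{cases}\tag{1}$$
A *left push* is the mirror image. A right push is the response of the algorithm of [3] to the function $2\varepsilon(b-z)^+$. Sellke [13] observed that a request may be replaced by the positive part of a tangent. The next lemma lets us take the tangent at the location where the push ends.

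► **Lemma 2.1.** *Let $f$ have minimizer $x_m>x$, and let $\varepsilon(\xi)=\min\{1,-f'(\xi)/2\}$. The equation*
$$f(\xi)=2\int_{\varepsilon(\xi)}^1(\xi-q(u))\,du\tag{2}$$
*has a unique solution $\hat x\in[x,x_m]$. Put $\varepsilon=\varepsilon(\hat x)$ and $b=\hat x+f(\hat x)/(2\varepsilon)$. Then $0<\varepsilon<1$, $x<\hat x<b\le x_m$, and $q<b$ on $(0,\varepsilon)$. The right push with these parameters moves the mean to $\hat x$, and $f(z)\ge2\varepsilon(b-z)^+$ for all $z$.*

**Proof.** At $\xi=x$ the left side of (2) is positive and the right side is not, since $q$ is nondecreasing. At $\xi=x_m$ the left side is zero and the right side is $2(x_m-x)>0$. So a solution exists, and all solutions lie in $(x,x_m)$.

At a solution both sides are positive, so $0<\varepsilon<1$. The right side equals $2(1-\varepsilon)(\xi-\mu)$, where $\mu$ is the average of $q$ on $(\varepsilon,1)$, and both factors are positive. As $\xi$ increases further, $\varepsilon$ and $\mu$ do not increase. Hence the right side increases while $f$ decreases, which proves uniqueness.

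On $(0,\varepsilon)$ we have $q\le\mu<\hat x<b$. By (2), the new mean is
$$\varepsilon b+\int_\varepsilon^1q=\varepsilon\hat x+\frac{f(\hat x)}2+\int_\varepsilon^1q=\hat x.$$
Finally, $2\varepsilon(b-z)$ is the tangent to $f$ at $\hat x$. This gives the last claim, and taking $z=x_m$ gives $b\le x_m$. ◀

**Averaging.** To *average* $q$ on an interval $J\subseteq(0,1)$ with *strength* $\lambda\in[0,1]$ is to replace $q$ on $J$ by $(1-\lambda)q+\frac{\lambda}{|J|}\int_Jq$. The result is a profile with the same mean.

A *scheme* specifies, for each *offset* $s\in\mathbb R$, a finite list of open intervals $J\subseteq(0,1)$, called *cells*, any two of which are nested or disjoint. Each cell has a strength $\lambda_J\in[0,1]$ and a *weight* $\kappa_J\in[0,1]$. We require that $\kappa_J=1$ whenever $\lambda_J>0$. The weights are used only in the analysis. Figure 1 gives the algorithm defined by a scheme. Initially $s=0$.

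> When a function $f$ with minimizer $x_m$ arrives:
>
> (i) If $x<x_m$, make the right push of Lemma 2.1 and increase $s$ by $\varepsilon$.
>
> (ii) If instead $x>x_m$, make the mirror image left push and decrease $s$ by its mass.
>
> (iii) For each cell $J$ of the current offset in turn, average $q$ on $J$ with strength $\lambda_J$.
>
> (iv) Move to the mean of $q$.

■ **Figure 1** The algorithm defined by a scheme.

For $J=(a,e)$, let $g_J(u)=(u-a)(e-u)$ on $J$ and $g_J(u)=0$ elsewhere. Let $\psi_s=\sum_J\kappa_Jg_J$, where the sum is over the cells of offset $s$.

► **Theorem 2.2.** *Let $\alpha\ge0$. Suppose that for all $s$ and all $u,\varepsilon\in[0,1]$ we have $\psi_{-s}(1-u)=\psi_s(u)$ and*
$$\psi_{s+\varepsilon}\big((u-\varepsilon)^+\big)-\psi_s(u)\le\alpha\min\{u,\varepsilon\},\tag{3}$$
$$\psi_{s+\varepsilon}(u)-\psi_s(u)\le2\varepsilon(1-u).\tag{4}$$
*Then the algorithm of Figure 1 has cost at most $(2+\alpha)\mathrm{OPT}$.*

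Let $z$ be the location of the adversary. We use the potential function
$$\Phi=(2+\alpha)D-G+\Psi,$$
where
$$D=\int_0^1|q(u)-z|\,du=\int_{-\infty}^zF(y)\,dy+\int_z^\infty(1-F(y))\,dy,$$
$$G=\int_{-\infty}^\infty F(y)(1-F(y))\,dy,\qquad\Psi=\int_{-\infty}^\infty\psi_s(F(y))\,dy.$$
The function $2D-G$ is the potential of [3], and $\Psi$ is the credit. Initially $\Phi=0$, and $\Phi\ge0$ always since $G\le D$.

► **Lemma 2.3.** *Under the hypotheses of Theorem 2.2, let $H$ and $M$ be the hit and move costs of a request $f$. With $z$ fixed, steps (i) and (ii) satisfy $H+M+\Delta\Phi\le(2+\alpha)f(z)$.*

**Proof.** If $x=x_m$, the left side is zero. Otherwise, by the symmetry of $\psi$, we may assume that the push is to the right. Put
$$m(y)=\min\{F(y),\varepsilon\},\qquad R=\int_b^\infty(1-F(y))\,dy.$$
By (1), $M=\int_{-\infty}^bm(y)\,dy$.

A point $y<\min\{b,z\}$ contributes $m(y)$ to $M$ and $-m(y)$ to $\Delta D$. A point with $z<y<b$ contributes $m(y)$ to both. Hence
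$$M+\Delta D\le2\varepsilon(b-z)^+\le f(z).\tag{5}$$

Next, $H=2\varepsilon(b-\hat x)=2\varepsilon\int_{-\infty}^b\widehat F-2\varepsilon R$. For $y<b$ we have $\varepsilon\widehat F=m\widehat F$, and so
$$\widehat F(1-\widehat F)-F(1-F)=-m+m(F+\widehat F)\ge-m+2\varepsilon\widehat F.$$
Integrating over $y<b$ gives
$$H-\Delta G\le M-2\varepsilon R.\tag{6}$$

Finally, take $u=F(y)$, and apply (3) for $y<b$ and (4) for $y\ge b$. This gives
$$\Delta\Psi\le\alpha M+2\varepsilon R.\tag{7}$$
The lemma follows by adding $2+\alpha$ times (5) to (6) and (7). ◀

► **Lemma 2.4.** *Step (iii) does not increase $\Phi$.*

**Proof.** Averaging does not increase $D$, by Jensen's inequality. For an interval $K=(a,e)$, let
$$G_K=\int_{-\infty}^\infty g_K(F(y))\,dy=\int_Kg_K\,dq=\int_K(2u-a-e)\,q(u)\,du,$$
where the last equality is integration by parts. Then $G_K\ge0$, $G=G_{(0,1)}$, and $\Psi=\sum_K\kappa_KG_K$.

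Suppose we average on $J$ with strength $\lambda>0$. If $K\subseteq J$, then $G_K$ is multiplied by $1-\lambda$. If $K\supseteq J$, then $G_K$ drops by exactly $\lambda G_J$, because the factors multiplying $q$ in $G_K$ and $G_J$ differ by a constant on $J$, and $\int_Jq$ is preserved. If $K$ is disjoint from $J$, then $G_K$ is unchanged. So $G$ drops by $\lambda G_J$. Since $\kappa_J=1$, the credit $\Psi$ drops by at least as much. ◀

**Proof of Theorem 2.2.** In each time step, let the adversary move first. This increases $\Phi$ by at most $2+\alpha$ times its move cost. Now apply Lemmas 2.3 and 2.4, and sum over time. ◀

Call a scheme *continuous* if, near each offset, it can be written as a list of fixed length whose endpoints and strengths are continuous in $s$. Empty cells are allowed in this list.

► **Lemma 2.5.** *Let $1\le p<\infty$, and give profiles the $L^p(0,1)$ norm. For a continuous scheme, the new pair $(q,s)$ is a continuous function of the old pair and of $f\in\mathcal F$.*

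**Proof.** Let $(q_j,s_j,f_j)\to(q,s,f)$. By convexity, the minimizers and minimum values of the $f_j$ converge to those of $f$. Also, when differentiable convex functions converge to a differentiable limit, their derivatives converge uniformly on compact sets [12, Theorem 25.7].

If $x<x_m$, then the points $\hat x_j$ are bounded and all their limit points solve (2). Uniqueness gives $\hat x_j\to\hat x$, so $\varepsilon_j\to\varepsilon>0$ and $b_j\to b$. The case $x>x_m$ is symmetric. If $x=x_m$, then $\hat x_j$ and $b_j$, where defined, tend to $x_m$, and $\varepsilon_j\le|f_j'(\hat x_j)|/2\to0$.

By (1), a right push produces the profile
$$u\mapsto\max\{q(u),\min\{b,q(u+\varepsilon)\}\},$$
where $q=+\infty$ beyond 1. Since translation is continuous in $L^p$, this expression is jointly continuous in $(q,\varepsilon,b)$. It equals $q$ at $\varepsilon=0$. The same holds for left pushes, so steps (i) and (ii) are continuous.

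Each averaging is a linear operator of norm at most 1 on $L^p$. Its value on a fixed profile is continuous in the strength and the endpoints, also when the cell shrinks to the empty set. So step (iii) is continuous as well. ◀

## 3 The Algorithm $\mathcal C$ and its Analysis

Fix an integer $n\ge2$ and let $\delta=4^{-n}$. The algorithm $\mathcal C$ uses the scheme of Figure 2, where $[r]$ denotes the point of $[0,1]$ nearest to $r$.

> For the offset $s$:
>
> (i) For $\ell=0,\dots,n-2$, cut $(0,1)$ at the points $u$ for which $u+s$ is a multiple of $2^\ell\delta$. The pieces are the cells of *level* $\ell$. List the cells by increasing level.
>
> (ii) Cells of level 0 have $\kappa_J=\lambda_J=1$.
>
> (iii) A cell $J=(a,e)$ of level $\ell\ge1$ has *depth* $d_J=\min\{a,1-e\}$, and
> $$\kappa_J=\Big[\frac{d_J}{4^\ell\delta}-1\Big],\qquad\lambda_J=\Big[\frac{d_J}{4^\ell\delta}-2\Big].$$

■ **Figure 2** The scheme of the algorithm $\mathcal C$.

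As a cell drifts inward, it first collects credit, and is averaged only once its weight has reached 1. The scheme is continuous, and $\psi_{-s}(1-u)=\psi_s(u)$ because 1 is a multiple of every $2^\ell\delta$.

► **Lemma 3.1.** *The scheme satisfies (3) with $\alpha=5\delta/4$, and it satisfies (4).*

**Proof.** Let the offset grow at unit speed, so that the cut points move left at unit speed. The quantities below are continuous and piecewise smooth in time, so it suffices to bound their rates of growth.

We first bound the effect of changing weights at a point $u$. A cell $J$ of level $\ell\ge1$ has $g_J\le4^\ell\delta^2/4$, and $\kappa_J$ changes at rate at most $1/(4^\ell\delta)$. Moreover, $\kappa_J$ changes only while $4^\ell\delta\le d_J\le2\cdot4^\ell\delta$. If $u\in J$, this implies
$$4^\ell\delta\le\min\{u,1-u\}<4^{\ell+1}\delta,$$
which holds for at most one $\ell$. So changing weights contribute at most $\delta/4$ to the growth rate of $\psi$ at any point.

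For (3), let the point move left along with the cuts, for time $\min\{u,\varepsilon\}$. If it reaches 0, then $\psi$ vanishes there for every offset. Cells of level at least 1 with positive weight move rigidly, so their values $g_J$ at the point are constant. For the cell $(a,e)$ of level 0 containing the point, the distance to $a$ is at most $\delta$ and does not grow, while the distance to $e$ grows at rate at most 1. The total rate is thus at most $\delta+\delta/4$.

For (4), keep $u$ fixed. For a cell $(a,e)$ containing $u$, the factor $u-a$ grows at rate at most 1 and $e-u$ does not grow. So $g_J(u)$ grows at rate at most $e-u$. If no level $\ell\ge1$ has a cell containing $u$ of depth at least $4^\ell\delta$, then only level 0 contributes, and the rate is at most $1-u$. Otherwise let $\ell$ be the highest such level. The rate is then at most
$$\frac\delta4+\sum_{i=0}^{\ell}2^i\delta<2^{\ell+1}\delta\le4^\ell\delta\le1-u.\qquad◀$$

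► **Lemma 3.2.** *After the averaging step, the profile has at most $2^{n+3}$ values.*

**Proof.** The profile is constant on every cell of strength 1, since later averagings preserve this property. So at any jump point $u$, the number $u+s$ is a multiple of $\delta$.

There are at most $2^{n+2}$ points for which $u+s$ is a multiple of $2^{n-2}\delta$. At any other jump point, $u+s$ is an odd multiple of $2^{\ell-1}\delta$ for some $1\le\ell\le n-2$. Then $u$ lies inside a cell of level $\ell$, whose depth must be less than $3\cdot4^\ell\delta$. Hence $u$ is within $(3\cdot2^\ell+\frac12)2^\ell\delta$ of 0 or 1. These points are spaced $2^\ell\delta$ apart, so there are at most $2(3\cdot2^\ell+1)\le7\cdot2^\ell$ of them. The total number of jumps is at most $2^{n+2}+7\cdot2^{n-1}<2^{n+3}$. ◀

An implementation would simply store the list of atoms. Since atoms appear and disappear, we use moments to obtain a continuous encoding. The following fact is standard.

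► **Fact 3.3.** *On profiles with at most $N$ values, with the $L^{2N}$ norm, the map $q\mapsto\big(\int q,\int q^2,\dots,\int q^{2N}\big)$ is a homeomorphism onto its image.*

**Proof.** The map is continuous. Conversely, suppose these moments of $q_j$ converge to those of $q$, and let $\mu_j$ and $\mu$ be the distributions. The $\mu_j$ are tight. Let $\nu$ be a weak limit point, and let $P(y)=\prod_i(y-y_i)^2$, where the $y_i$ are the atoms of $\mu$.

Since $\int P\,d\mu_j\to0$, the measure $\nu$ is supported on the $y_i$. By uniform integrability, $\nu$ and $\mu$ have the same moments of order below $2N$, so $\nu=\mu$ by polynomial interpolation. Thus $q_j\to q$ almost everywhere. The $L^{2N}$ norms also converge, so $q_j\to q$ in $L^{2N}$. Constant sequences give injectivity. ◀

► **Theorem 3.4.** *The algorithm $\mathcal C$ is a $(2^{n+4}+1)$-register algorithm with cost at most $(2+\frac54\,4^{-n})\mathrm{OPT}$. Hence $c_k\le2+1280/k^2$ for $k>64$.*

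**Proof.** The cost bound follows from Theorem 2.2 and Lemma 3.1. The state consists of the first $2^{n+4}$ moments, the first of which is the location, and the offset. The update is continuous by Lemmas 2.5 and 3.2 and Fact 3.3. Given $k>64$, choose $n$ with $2^{n+4}<k\le2^{n+5}$, so that $4^{-n}\le1024/k^2$. ◀

### 3.1 Removing the Assumptions on the Functions

Here and in Section 5 we use the smooth, strictly convex function
$$v_\rho(z)=\sqrt{z^2+\rho^2}-\rho,\qquad\text{which satisfies}\qquad(|z|-\rho)^+\le v_\rho(z)\le|z|.$$

Suppose the $f_t:\mathbb R\to[0,\infty)$ are arbitrary convex functions. Fix $\eta>0$, let $\eta_t=2^{-t}\eta$, and define
$$\tilde f_t(x)=\min_y\big\{f_t(y)+2v_{\eta_t}(x-y)\big\}+\eta_tv_1(x).$$
The first term is convex and at most $f_t(x)$. It is differentiable, since at each point it is touched from above by a differentiable function. The second term makes the minimizer of $\tilde f_t$ exist and be unique, so $\tilde f_t\in\mathcal F$. The minimizing $y$ is unique and locally bounded, and hence continuous in $(f_t,\eta_t,x)$.

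Run $\mathcal C$ on the $\tilde f_t$. When it moves to $x_t$, move to the corresponding minimizing point $y_t$. This is a continuous algorithm with two more registers, holding $y_t$ and $\eta_t$. Its cost is at most
$$\sum_t\big(f_t(y_t)+2|x_t-y_t|+|x_t-x_{t-1}|\big)\le\sum_t\big(\tilde f_t(x_t)+|x_t-x_{t-1}|\big)+2\eta.$$
An offline solution is never farther from the origin than its total cost, so the optimum for the $\tilde f_t$ is at most $(1+\eta)\mathrm{OPT}$. Taking $\eta=1/k^2$ gives the ratio $2+O(1/k^2)$. Our lower bounds remain valid when more functions are allowed.

## 4 An Algorithm With Fixed Cells

The algorithm $\mathcal B$ uses the $k$ cells $(\frac{i-1}k,\frac ik)$, with $\kappa_J=\lambda_J=1$, at every offset. It therefore has no need to store the offset. Its profile is a list of $k$ points of mass $1/k$ each.

► **Theorem 4.1.** *The algorithm $\mathcal B$ is a $k$-register algorithm with cost at most $(2+1/k)\mathrm{OPT}$.*

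**Proof.** The function $\psi_s$ is symmetric and does not depend on $s$, so (4) holds. It is $(1/k)$-Lipschitz, so (3) holds with $\alpha=1/k$. Theorem 2.2 gives the cost bound. The state consists of the mean and the first $k-1$ points, and the update is continuous by Lemma 2.5. ◀

Since $1/k\le1280/k^2$ for $k\le64$, this completes the upper bounds of Theorem 1.2.

## 5 Lower Bounds

We first treat a single register, and then an arbitrary amount of memory.

### 5.1 Lower Bound for One Register

As in [3], an algorithm that moves slowly is punished by repeating a request, and one that moves quickly is punished by calling it back. In place of invariance, we consider the place where the algorithm is quickest.

► **Theorem 5.1.** *No 1-register algorithm is $c$-competitive for $c<3$.*

**Proof.** Let $U$ be $c$-competitive, and fix $0<\gamma<1/4$. For $x\ne b$ and $d=|b-x|$, define
$$f_{x,b}(z)=2\gamma\,v_{\gamma d}(z-b),\qquad p(x,b)=\frac{U(x,f_{x,b})-x}{b-x}.$$
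Let $r=\min\{1,\max\{\gamma,\sup p\}\}$ and $K=1+2\gamma(1-r-\gamma)^+/r$.

Suppose the algorithm is at $x$, receives $f_{x,b}$, and ends at distance $d'$ from $b$. It pays at least $|d-d'|+2\gamma(d'-\gamma d)^+$. This is at least $2\gamma(1-\gamma)d$. Since $d'\ge(1-r)d$, it is also at least $K(d-d')$.

To *call the algorithm to $b$*, we issue $f_{x,b}$ for its current location $x$ until it is within a tolerance $\rho$ of $b$. These requests are free for an adversary at $b$, so by the first bound the call ends. By the second bound, a call from distance $d$ costs at least $K(d-\rho)$.

*Case 1: $r=\gamma$.* Call the algorithm alternately to 0 and to 1. Letting $\rho\to0$ gives $c\ge K=3-4\gamma$.

*Case 2: $r>\gamma$.* Take $0<r'<r$, and choose $x,b$ with $p(x,b)>r'$. By continuity, if $\rho$ is small, then $f_{x,b}$ sends every location within $\rho$ of $x$ to a point at some distance $w\ge r'd$ from $x$. Call the algorithm to $x$, and then repeat the following round: issue $f_{x,b}$, and call the algorithm back to $x$. An adversary at $x$ pays at most $2\gamma d$ per round. The algorithm pays at least
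$$(w-\rho)+2\gamma(d-w-\gamma d)+K(w-\rho),$$
which is increasing in $w$. Letting $\rho\to0$ and $r'\to r$ gives
$$c\ge\frac r\gamma+2(1-r-\gamma)\ge3-4\gamma.$$

Since $\gamma$ is arbitrary, $c\ge3$. ◀

### 5.2 General Lower Bound

► **Theorem 5.2.** *If a $k$-register algorithm is $(2+\delta)$-competitive, then $\delta\ge1/(28080(k+1)^2)$.*

Until the last step we make no use of continuity. Let $\mathcal O$ be any deterministic algorithm whose next state and next location are functions of its current state and the request.

Fix an integer $N\ge2$ and let $\gamma=1/N$. A *request at $b$* is the function $2\gamma\,v_\gamma(z-b)$, and the *closing request* is $2v_\gamma(z)$. We use the closing request and requests at points of a set $B$, where $\{0,1\}\subseteq B\subseteq[0,1]$. We assume that $\mathcal O$ is $(2+\delta)$-competitive on sequences of these requests, where $\delta\ge0$. Let $\mathrm{OPT}^\circ$ denote the optimal cost among solutions that start and end at the origin.

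The first lemma disposes of the additive constant.

► **Lemma 5.3.** *There is a sequence $I_0$ with the following property. Suppose that after $I_0$, the algorithm $\mathcal O$ answers $f_1,\dots,f_T$ with $x_1,\dots,x_T$. Then, with the convention $x_0=x_{T+1}=0$,*
$$\sum_{t=1}^{T+1}|x_t-x_{t-1}|+\sum_{t=1}^Tf_t(x_t)\le(2+\delta)\,\mathrm{OPT}^\circ(f_1,\dots,f_T)+3\gamma.\tag{8}$$

**Proof.** For a sequence $I$, let $x(I)$ be the final location of $\mathcal O$, and let
$$E(I)=\mathrm{cost}(I)-|x(I)|-(2+\delta)\mathrm{OPT}^\circ(I).$$
By competitiveness, $E$ is bounded above. Choose $I_0$ with $E(I_0)\ge\sup E-\gamma$.

Let $I$ consist of $I_0$, then $f_1,\dots,f_T$, and then the closing request. Then $\mathrm{OPT}^\circ(I)\le\mathrm{OPT}^\circ(I_0)+\mathrm{OPT}^\circ(f_1,\dots,f_T)$. The algorithm's cost for the closing request, minus $|x(I)|$, is at least $|x_T|-2\gamma$. Also $|x(I_0)|+|x_1-x(I_0)|\ge|x_1|$. Now $E(I)-E(I_0)\le\gamma$ gives (8). ◀

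From now on all sequences follow $I_0$ and consist of requests at points of $B$. We replace each $x_t$ by the nearest point of $[0,1]$, which preserves (8).

As in [1, 2], we compare $\mathcal O$ with a reference algorithm. Ours keeps a list $q_1\le\dots\le q_N$, initially all zero. A *right step* is a request at a point $b\ge q_N$, which deletes $q_1$ and appends $b$. A *left step* is a request at a point $b\le q_1$, which deletes $q_N$ and prepends $b$. Let $b_t$ be the point of step $t$, let $\sigma_t=\pm1$ be its direction, and let $a_t$ be the mean of the list after it. A sequence of steps is *closed* if the final list is all zero.

► **Lemma 5.4.** *For a closed sequence of $T$ steps, let $M=\sum_t\sigma_t(a_t-a_{t-1})$. Then*
$$\mathrm{OPT}^\circ\le M\le\gamma T\qquad\text{and}\qquad\sum_t2\gamma\sigma_t(b_t-a_t)=(1-\gamma)M.$$

**Proof.** We describe right steps, as left steps are symmetric. If step $t$ deletes $o$ and appends $b$, then $a_t-a_{t-1}=\gamma(b-o)\in[0,\gamma]$. So $M\le\gamma T$.

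Let $w_t(z)=\sum_{j\le t}|a_j-a_{j-1}|+\gamma\sum_i|q_i-z|$, using the list after step $t$. We claim that one can serve $t$ requests and end at $z$ with cost at most $w_t(z)$. This holds for $t=0$. For $z\in[o,b]$,
$$w_t(z)-w_{t-1}(z)=\gamma\big((b-o)+(b-z)-(z-o)\big)=2\gamma(b-z),$$
which pays for serving request $t$ at $z$. The new list lies in $[o,b]$, so outside this interval $w_t$ grows at unit rate, which pays for a final move. This proves the claim, and $\mathrm{OPT}^\circ\le w_T(0)=M$.

Finally, let $G=\gamma^2\sum_i(2i-1-N)q_i$. The step changes $G$ by
$$\gamma^2\big((N-1)(b+o)-2(Na_t-b)\big)=2\gamma(b-a_t)-(1-\gamma)(a_t-a_{t-1}).$$
Since $G$ starts and ends at zero, summing gives the identity. ◀

A *history* is a sequence of $N$ right steps at points $b_1\le\dots\le b_N$ of $B$. The *test* is a sequence of $N$ further right steps at 1. We can now state the stability lemma.

► **Lemma 5.5.** *Let $\delta'=\delta+6\gamma$. On any history followed by the test,*
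$$\gamma\sum_{t=1}^{2N}|x_t-a_t|\le260\,\delta'.$$

**Proof.** Write $e_t=x_t-a_t$. First consider any closed sequence of $T\ge N$ steps, and any sign $\sigma_{T+1}$. In (8), use
$$|x_t-x_{t-1}|\ge\sigma_t(x_t-x_{t-1}),\qquad f_t(x_t)\ge2\gamma\sigma_t(b_t-x_t)-2\gamma^2.$$
By Lemma 5.4 and summation by parts, the left side of (8) is at least $(2-\gamma)M+Z_T-2\gamma^2T$, where
$$Z_T=\sum_{t=1}^Te_t\big((1-2\gamma)\sigma_t-\sigma_{t+1}\big).$$
The right side is at most $(2+\delta)M+3\gamma$. Since $M\le\gamma T$ and $\gamma T\ge1$, we obtain
$$Z_T\le\delta'\gamma T.\tag{9}$$

Now fix $1\le r\le2N$ and a sign $\sigma$. Play the first $r$ steps of the history and test, and continue at random as follows. Set $\sigma_{r+1}=\sigma$. After each later step, reverse the direction independently with probability $\gamma$. Right steps of the continuation are at 1, and left steps are at 0. Stop at the first time $T$ that completes $N$ consecutive left steps, and draw $\sigma_{T+1}$ by the same rule. The resulting sequence is closed.

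The lengths of the runs of equal directions are independent, with mean $N$. A left run reaches length $N$ with probability $(1-\gamma)^{N-1}>1/3$. By Wald's identity, the continuation has expected length at most $3\cdot2N$. Thus $\mathbb E[\gamma T]\le8$.

For $t>r$, the directions up to $\sigma_t$ determine $e_t$, and given these directions, $\sigma_{t+1}$ has mean $(1-2\gamma)\sigma_t$. So the terms of $Z_T$ with $t>r$ are bounded martingale differences, and $\mathbb E[Z_T]=Z_r$. With $S_r=\gamma\sum_{t\le r}e_t$, inequality (9) therefore gives
$$Z_r=(1-\sigma)e_r-2S_r\le8\delta'.$$

Taking $\sigma=1$ and $r=2N$ gives $S_{2N}\ge-4\delta'$. Taking $\sigma=-1$ gives $e_r\le Y_r$, where $Y_r=S_r+4\delta'$. Then $Y_r=Y_{r-1}+\gamma e_r\le Y_{r-1}+\gamma Y_r$, and so
$$e_r\le Y_r\le4\delta'(1-\gamma)^{-2N}\le64\delta'.$$
Hence
$$\gamma\sum_{t=1}^{2N}|e_t|=2\gamma\sum_{t=1}^{2N}e_t^+-S_{2N}\le256\delta'+4\delta'.\qquad◀$$

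A *sign pattern* is a step function $\theta:[0,1]\to\{-1,1\}$. It defines the nondecreasing function
$$\beta_\theta(u)=\int_0^u\frac{1+\theta(w)}2\,dw.$$
Its history takes $b_i$ to be the average of $\beta_\theta$ on $[(i-1)\gamma,i\gamma]$. We use only patterns for which these points lie in $B$.

► **Lemma 5.6.** *Suppose the histories of $\theta$ and $\theta'$ leave $\mathcal O$ in the same state. Suppose also that $\theta-\theta'$ is a nonzero constant on each of some disjoint intervals of lengths $L_1,L_2,\dots$. Then*
$$\sum_iL_i^3\le54\,(520\,\delta+3121\,\gamma).$$

**Proof.** During the test after $\theta$, the reference location is $a_{N+j}=j\gamma+\int_{j\gamma}^1\beta_\theta$. So the two reference locations differ by $P(j\gamma)$, where $P(\tau)=\int_\tau^1(\beta_\theta-\beta_{\theta'})$. The locations of $\mathcal O$ in the two tests are equal. Since $P$ is 1-Lipschitz, Lemma 5.5 gives
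$$\int_0^1|P|\le\gamma\sum_{j=1}^N|P(j\gamma)|+\gamma\le520\delta'+\gamma=520\delta+3121\gamma.$$

On each of the given intervals, $P''$ is constantly $1$ or constantly $-1$. If the interval has length $L$ and $\tau$ lies in its first third, then
$$|P(\tau)-2P(\tau+L/3)+P(\tau+2L/3)|=L^2/9.$$
Integrating over $\tau$ shows that the integral of $|P|$ over the interval is at least $L^3/54$. Now sum over the intervals. ◀

The Borsuk–Ulam theorem [9] states that a continuous map from the unit sphere of $\mathbb R^{k+1}$ to $\mathbb R^k$ takes equal values at some pair of antipodal points. Its use against continuous encodings follows [6]. The parametrization of sign patterns below is the one used to prove the Hobby–Rice theorem [10].

**Proof of Theorem 5.2.** We may assume $\delta\ge0$. Take $B=[0,1]$. For a unit vector $w\in\mathbb R^{k+1}$, cut $[0,1]$ into consecutive intervals of lengths $L_i=w_i^2$, and let $\theta_w$ have the sign of $w_i$ on the $i$th interval. The map $w\mapsto\theta_w$ is continuous into $L^1$, and $\theta_{-w}=-\theta_w$.

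The requests in the history of $\theta_w$ depend continuously on $w$, and hence so does the state after $I_0$ and this history. So for some $w$, the patterns $\theta_w$ and $-\theta_w$ lead to the same state. Since $\sum_iL_i=1$, convexity and Lemma 5.6 give
$$\frac1{(k+1)^2}\le\sum_iL_i^3\le54\,(520\delta+3121\gamma).$$
Letting $N\to\infty$ completes the proof, and with it the proof of Theorem 1.2. ◀

Counting in place of topology gives a bound that needs no continuity.

► **Theorem 5.7.** *For $0<\delta\le10^{-6}$ there is a set of $O(1/\delta)$ functions with the following property. Every deterministic algorithm that is $(2+\delta)$-competitive on sequences from this set has $2^{\Omega(1/\sqrt\delta)}$ states.*

**Proof.** Let $K=\lfloor1/(900\sqrt\delta)\rfloor$, and let $N$ be the least multiple of $K$ with $\gamma=1/N\le\delta$. Let $B$ consist of the multiples of $\gamma/2$ in $[0,1]$. Consider the sign patterns that are constant on each of $K$ equal intervals. Their histories lie in $B$.

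By Hoeffding's inequality, at most an $e^{-K/8}$ fraction of these patterns differ from a given one on fewer than $K/4$ intervals. So we can greedily choose at least $e^{K/8}$ patterns, any two of which differ on at least $K/4$ intervals. If two of them led to the same state, Lemma 5.6 would give
$$202500\,\delta\le\frac1{4K^2}\le54\cdot3641\,\delta=196614\,\delta,$$
which is false. ◀

We leave open the exact value of $c_k$ for $k\ge2$, and in particular whether $c_2=5/2$. We also do not know whether randomization saves memory. Moving to the expected location, as in [3], removes randomness without increasing the cost, but it requires tracking the distribution of the state. Our lower bounds therefore do not carry over to randomized algorithms by that reduction.
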